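# The Value of Foresight in Attacking Federated Learning: Balls, Ellipsoids and Boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much more damage can an attacker of federated learning do by planning ahead? We answer this for smooth, strongly convex losses with condition number $\kappa$, when the defense confines the bias of each update to a fixed set. In the long run, a myopic attacker never beats the best constant bias. A non-myopic attacker beats it by a factor of at most $4\kappa^{3/4}$. The worst-case factor depends on the shape of the set: it is exactly $1$ for a centered Euclidean ball, $\Theta(\kappa^{2/3})$ for every other centered ellipsoid, and $\Theta(\kappa^{3/4})$ for centered boxes in dimension at least three, which arise from the coordinate-wise median. We also determine, up to constants, how foresight trades against attack strength.

## A Overview and Broader Impact

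Li, Sun and Zheng [10] formulate model poisoning as a Markov decision process, and their learned policies outperform myopic attacks in experiments. Their theorem bounds the cost of planning with an inaccurate data distribution. It leaves open what planning gains in the first place.

Under their convexity assumptions one might expect it to gain very little. Each training step is a contraction, and there is no bad local minimum to steer toward. We show that the gain can nevertheless be polynomial in $\kappa$. The benchmark is the largest excess loss at which *any* attack can make training converge.

| Set of feasible biases | Typical origin | Largest gain over the benchmark |
|---|---|---|
| centered ball | Euclidean norm test | $1$ |
| any other centered ellipsoid | weighted norm test | $\Theta(\kappa^{2/3})$ |
| centered box, $d\ge3$ | coordinate-wise median | $\Theta(\kappa^{3/4})$ |
| any other convex set containing $0$, $d\ge 2$ | | between $\Omega(\kappa^{1/2})$ and $4\kappa^{3/4}$ |

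For example, there are three-dimensional problems, defended by the median, on which every myopic or convergent attack leaves excess loss $O(\kappa^{-1/2})$. On the same problems, one attacker who alternates between two fixed vectors holds the excess loss at $\Omega(\kappa^{1/4})$ forever. On a variant, that attacker does more damage than $\Omega(\sqrt\kappa)$ myopic attackers together.

Testing a defense against greedy and constant attacks can therefore be misleading even for convex models. The formal statements are Theorems 1 and 2 in Section D.6.

## B Algorithms

There are $N$ benign workers and $M$ attackers. Let $F:\mathbb R^d\to\mathbb R$ be the average benign loss. We consider full gradients and no subsampling, and write an epoch as
$$\theta^{t+1}=\theta^t-\eta\big(\nabla F(\theta^t)-u^t\big),\qquad u^t\in C. \tag{1}$$
The attackers choose the *bias* $u^t$ from a compact *bias set* $C\neq\{0\}$. This model is exact in two settings.

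* **FedAvg with constrained attackers.** Suppose the attackers must send vectors from a compact convex set $U$, for instance to pass a norm test. After rescaling $\eta$, (1) holds with $C=-(M/N)U$. The individual benign losses are arbitrary.
* **Robust aggregation.** Suppose benign worker $k$ has gradient $\nabla F+o_k$ for a fixed offset $o_k$, as in maximum likelihood for an exponential family. For a translation-equivariant rule, such as Krum or either median, the feasible biases are $-\mathrm{Aggr}(o_1,\dots,o_N,a_1,\dots,a_M)$ with $a_i\in\mathbb R^d$. We take $C$ to be their closure.

In particular, for the coordinate-wise median [15] with $o_k=(2k-N-1)w$, $w\in\mathbb R^d_{\ge0}$ and $M<N$,
$$C=\prod_{i=1}^d[-Mw_i,Mw_i]. \tag{2}$$

Algorithm 1 is the myopic attack, which maximizes the one-step increase in loss. Algorithm 2 attains the exponent $3/4$ on a box whose first three half-widths are $a,b,c$. Against the median in $\mathbb R^3$ it amounts to alternating between two fixed large vectors, so it never needs to observe the model.

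---
**Algorithm 1** Myopic Attack

**for** $t=0,1,\dots$ **do** choose any $u^t\in\arg\max_{u\in C}F\big(\theta^t-\eta\nabla F(\theta^t)+\eta u\big)$

---
**Algorithm 2** Alternating Attack

**Input:** half-period $n$

**for** $t=0,1,\dots$ **do** $s\leftarrow(-1)^{\lfloor t/n\rfloor}$, $\;u^t\leftarrow(sa,sb,c,0,\dots,0)$

---

## C Discussion on Myopic and Non-myopic Attacks

Zhang, Zhu and Lessard [16] treat online poisoning as optimal control and, like [10], find greedy attacks inferior in experiments. Margiotta, Goldt and Sanguinetti [11] find calibrated greedy attacks nearly optimal in a teacher–student model. Bose et al. [3] certify bounds against dynamic attackers by means of potential functions, and our upper bounds are arguments of that kind. None of these works determines the ratio between the two classes of attacks.

In robust optimization, Byzantine workers and poisoned data have the same minimax error [5]. Convergent gradient attacks can also be reproduced by data poisoning in personalized learning [4]. Our results are compatible with both facts, since we compare attacks on the same instance and our attacks prevent convergence. The time-coupled attacks discussed in [8] accumulate a persistent bias, which our benchmark already allows.

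The standard analysis of biased gradient descent [1], applied to Byzantine learning in [6], bounds our ratio by $\kappa$ (see the proof of Lemma 5(c)). We know of no better earlier upper bound, and of no earlier lower bound that grows with $\kappa$.

In control theory, contractive systems are known to entrain to periodic inputs [14]. The *gain of entrainment* [9, 12] compares a periodic input with its own mean, whereas we compare it with the best admissible constant. The mechanism behind Algorithm 2 resembles vibration-induced drift in mechanics [2].

## D Proofs of Theorems 1 and 2

### D.1 Preliminaries

We write $|\cdot|$ for the Euclidean norm.

**Assumption 1.** $F$ is $\alpha$-strongly convex and $\beta$-smooth, $\kappa=\beta/\alpha$, and $0<\eta\le1/\beta$. We normalize $\min F=F(0)=0$, so that $F$ is the excess loss.

We use the following standard facts [13].

**Lemma 1.** *Let $B(\theta',\theta)=F(\theta')-F(\theta)-\langle\nabla F(\theta),\theta'-\theta\rangle$. Then*
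$$\tfrac\alpha2|\theta'-\theta|^2\le B(\theta',\theta)\le\tfrac\beta2|\theta'-\theta|^2,$$
$$\tfrac1{2\beta}|\nabla F(\theta')-\nabla F(\theta)|^2\le B(\theta',\theta)\le\tfrac1{2\alpha}|\nabla F(\theta')-\nabla F(\theta)|^2.$$
*The map $\theta\mapsto\theta-\eta\nabla F(\theta)$ is $(1-\eta\alpha)$-Lipschitz. For each $u$ there is a unique $\theta_u$ with $\nabla F(\theta_u)=u$. The conjugate $F^*(u)=\langle u,\theta_u\rangle-F(\theta_u)$ has gradient $\theta_u$.*

**Definition 1.** (Damage) The static, average and peak damage are
$$S(C)=\max_{u\in C}F(\theta_u),\quad \bar D(C)=\sup\limsup_{H\to\infty}\frac1H\sum_{t<H}F(\theta^t),\quad D(C)=\sup\limsup_{t\to\infty}F(\theta^t),$$
where the suprema are over all bias sequences in $C$.

By contraction, trajectories are bounded, none of these quantities depends on $\theta^0$, and $S\le\bar D\le D$. If training converges to $\theta$ under any attack, then $\nabla F(\theta)=\lim u^t\in C$, so $F(\theta)\le S$.

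If $0\in C$ and $\theta^0=0$, then $D$ is the supremum of $F$ over all reachable models, because the attackers can idle and then repeat any finite attack. Thus $D$ is the limit of the optimal final loss as the attack horizon grows.

**Definition 2.** (Value of foresight) $\Gamma(C,\kappa)$ is the supremum of $D(C)/S(C)$ over all $F$ and $\eta$ that satisfy Assumption 1 with condition number $\kappa$.

Put $\rho_0=\max_{u\in C}|u|$, $\rho=\sqrt{2\beta S}$ and $r=\sqrt{2S/\alpha}$. For $u\in C$, Lemma 1 gives
$$|u|\le\rho_0\le\rho,\qquad|\theta_u|\le r,\qquad F^*(u)\le\rho r=2\sqrt\kappa\,S,\qquad\eta\rho^2\le2S. \tag{3}$$
For a single epoch we write $p=\nabla F(\theta)$ and $\theta^+=\theta+\eta(u-p)$. Smoothness gives
$$F(\theta^+)\le F(\theta)+\eta\langle p,u-p\rangle+\tfrac\eta2|u-p|^2=F(\theta)+\tfrac\eta2\big(|u|^2-|p|^2\big). \tag{4}$$
For a unit vector $e$ and $0\le s\le s'$, Lemma 1 applied in both orders gives $\langle e,\theta_{s'e}-\theta_{se}\rangle\ge(s'-s)/\beta$. Hence
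$$F(\theta_{s'e})-F(\theta_{se})\ge\frac{s(s'-s)}\beta+\frac{(s'-s)^2}{2\beta}=\frac{s'^2-s^2}{2\beta}. \tag{5}$$
In particular, $S(C)\le S(\lambda C)$ for $\lambda\ge1$.

**Lemma 2.** *If $\theta^0=0$ and $|\theta^t|\le R$ for all $t$, then $F(\theta^t)\le\rho R+S$ for all $t$.*

*Proof.* By (4), the loss can rise only when $|p|<\rho$. In that case $F(\theta)\le\langle p,\theta\rangle\le\rho R$, and the rise is at most $\eta\rho^2/2\le S$. ∎

**Lemma 3.** *A bias sequence of period $h$ has a unique $h$-periodic trajectory, which attracts all others. On it, the average of $|p|^2$ is at most $\rho_0^2$, and any two points are within distance $\eta h\rho_0$.*

*Proof.* The $h$-step map is a contraction. Summing (4) over a period bounds the average of $|p|^2$. The closed orbit therefore has length $\eta\sum|u-p|\le2\eta h\rho_0$. ∎

### D.2 Measuring myopia: from greedy steps to fixed points

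The myopic attack uses feedback and need not make training converge. It still cannot beat the static damage.

**Lemma 4.** *Under Algorithm 1, from any initial model, $\limsup_tF(\theta^t)\le S(C)$.*

*Proof.* Let $p^t=\nabla F(\theta^t)$ and
$$E_t=F(\theta^{t+1})-F(\theta^t)+\tfrac\eta2|p^t|^2,\qquad Q_t=\eta\langle p^{t+1},u^t\rangle-\tfrac\eta2|p^{t+1}|^2.$$
Since $B(\theta^t,\theta^{t+1})\ge\frac\eta2|p^{t+1}-p^t|^2$, we have
$$F(\theta^{t+1})-F(\theta^t)\le\eta\langle p^{t+1},u^t-p^t\rangle-\tfrac\eta2|p^{t+1}-p^t|^2,$$
which rearranges to $E_t\le Q_t$. In epoch $t+1$ the greedy choice does at least as well as repeating $u^t$. Strong convexity therefore gives
$$E_{t+1}\ge Q_t+\tfrac{\alpha\eta^2}2|u^t-p^{t+1}|^2\ge E_t+\tfrac{\alpha\eta^2}2|u^t-p^{t+1}|^2.$$
The sequence $E_t$ is bounded, so $|\theta^{t+1}-\theta_{u^t}|\le|p^{t+1}-u^t|/\alpha\to0$. The claim follows from $F(\theta_{u^t})\le S$. ∎

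### D.3 Upper bounds for arbitrary bias sets

**Lemma 5.** *For every compact $C$:*

* *(a) $D(C)\le4\kappa^{3/4}S(C)$.*
* *(b) $\bar D(C)\le\frac{2\sqrt\kappa}{\lambda-1}S(\lambda C)$ for $\lambda>1$.*
* *(c) $D(C)\le S(\sqrt\kappa\,C)$.*
* *(d) If $C$ is convex, every attack of period $h$ has $\limsup_t F(\theta^t)\le(4\sqrt{\kappa h}+h)S(C)$.*
* *(e) If $F$ is quadratic, then $\bar D(C)=S(C)$.*

*Proof.* (a) An epoch is a gradient step on $G=F-\langle u,\cdot\rangle$, which has $G(0)=0$ and minimum $-F^*(u)$. By Lemma 1,
$$\langle\nabla G(\theta),\theta\rangle\ge G(\theta)+\tfrac\alpha2|\theta|^2,\qquad\eta|\nabla G(\theta)|^2\le2\big(G(\theta)+F^*(u)\big).$$
Expanding the square and using (3) gives $|\theta^+|^2\le(1-\eta\alpha)|\theta|^2+2\eta\rho r$. Starting from $0$, we get $|\theta^t|^2\le2\rho r/\alpha=2\sqrt\kappa\,r^2$. Lemma 2 yields $D\le(\sqrt8\,\kappa^{3/4}+1)S$.

(b) Since $\langle p,\theta\rangle\ge F(\theta)+\frac\eta2|p|^2$,
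$$|\theta^+|^2=|\theta-\eta p|^2+2\eta\langle u,\theta^+\rangle-\eta^2|u|^2\le|\theta|^2-2\eta F(\theta)+2\eta\langle u,\theta^+\rangle.$$
Fenchel's inequality and (3), applied to $\lambda C$, give $\lambda\langle u,\theta^+\rangle\le F(\theta^+)+2\sqrt\kappa\,S(\lambda C)$. Substitute this and average over the bounded trajectory.

(c) By (4) and $|p|^2\ge2\alpha F(\theta)$, we have $D\le\rho_0^2/(2\alpha)$. By Lemma 1, $S(\lambda C)\ge\lambda^2\rho_0^2/(2\beta)$.

(d) Take averages over the periodic trajectory. The average $\bar u$ of $u$ lies in $C$ and equals the average of $p$. By Lemma 3,
$$\alpha\operatorname{avg}|\theta-\theta_{\bar u}|^2\le\operatorname{avg}\langle p-\bar u,\theta-\theta_{\bar u}\rangle=\operatorname{avg}\langle p-\bar u,\theta-\theta^0\rangle\le\eta h\rho^2\le\alpha hr^2.$$
So $\operatorname{avg}F\le\operatorname{avg}|p||\theta|\le\rho r(1+\sqrt h)\le4\sqrt{\kappa h}\,S$. The loss rises by at most $S$ per epoch, so its maximum exceeds its average by at most $hS$.

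(e) Along an eigenvector of the Hessian with eigenvalue $\xi$, we have $\theta^+=(1-\eta\xi)\theta+\eta\xi\theta_u$. Squaring, applying Jensen's inequality and summing over an eigenbasis gives $|\theta^+|^2\le|\theta|^2-2\eta F(\theta)+2\eta F(\theta_u)$. Now average over time. ∎

### D.4 Upper bounds for round bias sets

**Lemma 6.** *If the convex hull of $C$ is a ball centered at $0$, then $D(C)=S(C)$.*

*Proof.* The set $C$ contains the extreme points of its hull, which form the sphere of radius $\rho_0$. Suppose $F(\theta)\le S$. If $|p|\ge\rho_0$, then $F(\theta^+)\le S$ by (4). Otherwise write $p=|p|e$ with $|e|=1$. Since $\theta=\theta_p$, (4) and (5) give $F(\theta^+)\le F(\theta_{\rho_0e})\le S$. ∎

Call a convex set $C\ni0$ *$\chi$-curved*, for $\chi\ge1$, if
$$\langle u-\tilde u,\nu\rangle\le-\frac{|\nu|\,|u-\tilde u|^2}{2\chi\rho_0}$$
whenever $u,\tilde u\in C$ and $\nu$ lies in the normal cone of $C$ at $\tilde u$. Every ellipsoid $\{u:u^\top\Sigma^{-1}u\le1\}$ is $\chi$-curved for some $\chi$. Indeed, for $\tilde u$ on its boundary, $2\langle u-\tilde u,\Sigma^{-1}\tilde u\rangle\le-(u-\tilde u)^\top\Sigma^{-1}(u-\tilde u)$.

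**Lemma 7.** *If $C$ is $\chi$-curved, then $D(C)\le49\chi\kappa^{2/3}S(C)$.*

*Proof.* Let $\tilde F(\theta)=\max_{u\in C}(\langle u,\theta\rangle-F^*(u))$, with maximizer $\tilde u$. Then $\tilde F$ is convex, and $\tilde u$ is a subgradient at $\theta$. By first-order optimality, $\nu=\theta-\theta_{\tilde u}$ is normal to $C$ at $\tilde u$.

Put $W=F-\tilde F$, $e=u-\tilde u$ and $g=p-\tilde u$. Since $W(\theta)=B(\theta,\theta_{\tilde u})$,
$$\tfrac\alpha2|\nu|^2\le W(\theta)\le\langle g,\nu\rangle.$$
The step is $\theta^+-\theta=\eta(e-g)$. Smoothness of $F$ and convexity of $\tilde F$ give
$$W(\theta^+)-W(\theta)\le\tfrac\eta2(|e|^2-|g|^2).$$
Writing $\theta=\nu+\theta_{\tilde u}$ and using curvature and (3), we also have
$$\frac{|\theta^+|^2-|\theta|^2}{2\eta}\le-\frac{|\nu||e|^2}{2\chi\rho}-W(\theta)+r(|e|+|g|)+\eta(|e|^2+|g|^2).$$

Set $\mu=4\kappa^{1/6}r/\rho$, $\Delta=2\chi\rho\mu=8\chi\kappa^{1/6}r$ and $L(\theta)=\frac12|\theta|^2+\mu W(\theta)$. Since $r/\rho=\sqrt\kappa/\beta$, we have $\mu\ge4\eta$. Hence $rs-(\mu/2-\eta)s^2\le r^2/\mu$ for all $s$. Combining the last two displays and using $2r^2/\mu=\kappa^{1/3}S$ gives
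$$\frac{L(\theta^+)-L(\theta)}\eta\le-W(\theta)+\kappa^{1/3}S+\mu\Big(1-\frac{|\nu|}\Delta\Big)|e|^2.$$
If $|\nu|\ge\Delta$, the right side is negative, since $W\ge\alpha\Delta^2/2\ge64\kappa^{1/3}S$. In every case it is at most $-W+5\mu\rho^2$, since $|e|\le2\rho$ and $\mu\rho^2=8\kappa^{2/3}S$.

So $L$ can rise only from a state with $|\theta|\le\Delta+r$ and $W\le5\mu\rho^2$. After such a rise,
$$L(\theta^+)\le\tfrac12(\Delta+r)^2+5(\mu+\eta)\mu\rho^2\le3\Delta^2.$$
As $L(0)=0$, a trajectory from $0$ has $|\theta^t|\le3\Delta$. Lemma 2 gives $D\le3\rho\Delta+S\le49\chi\kappa^{2/3}S$. ∎

### D.5 Losses that reward foresight

Each of our hard losses has the form $F=F_1+\frac\sigma2|\theta|^2$, where $F_1\ge0$ is convex and smooth, $F_1(0)=0$, and $\alpha=\sigma$. In this subsection $\sigma$ is sufficiently small in terms of $C$, and implied constants depend only on $C$. Every $\eta\le1/\beta$ is allowed. We take $\beta\ge1$, so that $\eta\le1$.

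We first give a way to bound the static damage.

**Lemma 8.** *Let $Z$ be a closed convex subset of $\{|\theta|\le r_0\}$. Suppose every vector within distance $2\sigma r_0$ of $C$ belongs to $\nabla F_1(Z)$. Then $S(C)\le\max_ZF_1+\sigma r_0^2/2$.*

*Proof.* Fix $u\in C$. We show that $\theta_u\in Z$. Choose $\zeta\in Z$ with $\nabla F_1(\zeta)=u$. Since $\nabla F_1(\theta_u)=u-\sigma\theta_u$, monotonicity of $\nabla F_1$ gives $\langle\theta_u,\theta_u-\zeta\rangle\le0$. Hence $|\theta_u|\le r_0$.

It follows that for any unit vector $e$, some $\zeta'\in Z$ has $\nabla F_1(\zeta')=\nabla F_1(\theta_u)+\sigma r_0e$. Monotonicity gives $\langle e,\zeta'-\theta_u\rangle\ge0$. So no hyperplane strictly separates $\theta_u$ from $Z$. ∎

In the construction for boxes, the loss has a slope in a coordinate $z$ that is just too steep for the attackers to climb. Oscillating the other two coordinates activates a penalty that is slack at every fixed point. That penalty supplies the missing push in $z$.

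**Lemma 9.** *Let $C$ be a centered box whose first three half-widths are $a>0$, $b\ge0$ and $c>0$. Let $\lambda=1+\gamma\ge1$ with $b\gamma=0$, and let $P=\lambda/(\gamma+\sqrt\sigma)$. There is a loss with $\beta=\Theta(\lambda^2/\sigma)$ and $S(\lambda C)=O(\sigma)$ on which Algorithm 2, with $n=\Theta(1/\eta)$, has long-run average loss $\Omega(P)$. If $\gamma=0$, it also has $\liminf_tF(\theta^t)=\Omega(\sigma^{-1/2})$.*

*Proof.* Fix the constants
$$\epsilon=\frac a{a+b},\quad m=\epsilon a-\epsilon^2b=\epsilon^2a,\quad T=\frac{24}m,\quad X=(T+1)\rho_0,\quad r_0=2X+5.$$
Put $n=\lceil T/\eta\rceil$ and
$$b'=b+2\sigma r_0,\qquad c'=\lambda c+2\sigma r_0,\qquad g=\frac{4(c+1)}m(\gamma+\sqrt\sigma).$$
Note that $g=O(\lambda)$ and $1\le P\le\sigma^{-1/2}$.

Let $\psi$ be the Huber function [7], equal to $s^2/(2\sigma)$ for $|s|\le\sigma$ and to $|s|-\sigma/2$ otherwise. Let $q(s)=\max(s,0)^2/(2\sigma)$. Writing $\theta=(x,y,z,\theta_{\rm rest})$ and $v=\epsilon x+y$, define
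$$F_1=b'\psi(v)+\psi(c'z)+q(v-gz-1)+q(-v-gz-1)+\lambda^2q(|x|-X)+\frac{\lambda^2}{2\sigma}|\theta_{\rm rest}|^2.$$
This function is convex and $O(\lambda^2/\sigma)$-smooth.

*Static damage.* For a large constant $A$, let
$$Z=\{|x|\le X+A\sigma/\lambda,\ \ |v|\le\sigma,\ \ |c'z|\le\sigma,\ \ |\theta_{\rm rest}|\le A\sigma/\lambda\}.$$
On $Z$ we have $|\theta|\le r_0$ and $|v|+g|z|=O(\sigma)$. So the two terms containing $g$ vanish in a neighborhood of $Z$, and $F_1=O(\sigma)$ on $Z$.

Over $Z$, the quantities $\partial_yF_1$, $\partial_zF_1$ and $\partial_xF_1-\epsilon\partial_yF_1$ range independently over $[-b',b']$, $[-c',c']$ and $[-A\lambda,A\lambda]$. The remaining components range over a ball of radius $A\lambda$. Since $\lambda b=b$, Lemma 8 applies to $\lambda C$ and gives $S(\lambda C)=O(\sigma)$.

*The periodic trajectory.* On it, $\theta_{\rm rest}=0$. The reflection $(x,y,z)\mapsto(-x,-y,z)$ preserves $F$ and sends $u^t$ to $u^{t+n}$. By uniqueness it sends $\theta^t$ to $\theta^{t+n}$. Thus $z$ has period $n$, and Lemma 3 gives $2|x^t|\le2n\eta\rho_0\le2X$. The penalty on $x$ is therefore inactive. With $\tau_\pm=q'(\pm v-gz-1)\ge0$, the dynamics are
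$$(v^+-v)/\eta=s(\epsilon a+b)-(1+\epsilon^2)\big(b'\psi'(v)+\tau_+-\tau_-\big)-\sigma v, \tag{6}$$
$$(z^+-z)/\eta=c-c'\psi'(c'z)+g(\tau_++\tau_-)-\sigma z. \tag{7}$$
We claim that the maximum $\Phi$ of $F$ on this trajectory is $\Omega(P)$.

Suppose first that $|v|>3$ in some epoch. If $gz\ge1$ in that epoch, then $F\ge c'/g-\sigma/2$. Otherwise $|v|-gz-1\ge1$, and $F\ge1/(2\sigma)$. Both bounds are $\Omega(P)$.

Suppose instead that $|v|\le3$ throughout. Average (6) over the $n$ epochs with $s=1$. Using $|\psi'|\le1$ and $\epsilon\le1$, we obtain
$$m/4=6/T\ge m-O(\sigma)-2\operatorname{avg}\tau_+.$$
So $\operatorname{avg}\tau_+\ge m/4$. Averaging (7) over the same epochs gives
$$\sigma\operatorname{avg}z\ge gm/4-\gamma c-2\sigma r_0\ge\sqrt\sigma.$$
Hence $z\ge\sigma^{-1/2}$ in some epoch, where $F\ge c\sigma^{-1/2}-\sigma/2=\Omega(P)$. This proves the claim.

*Persistence.* By (4), the loss rises by at most $\eta\rho_0^2/2$ per epoch. It is therefore at least $\Phi/2$ at the maximum and in the $\lfloor\Phi/(\eta\rho_0^2)\rfloor$ epochs before it. Since $\Phi=\Omega(1)$, these epochs cover a constant fraction of the period, so the average loss is $\Omega(P)$. Likewise, the minimum loss is at least $\Phi-(T+1)\rho_0^2$, which is $\Omega(\sigma^{-1/2})$ when $\gamma=0$. ∎

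For ellipsoids, the attackers lead the model along an outward spiral.

**Lemma 10.** *Let $C=\{u:u^\top\Sigma^{-1}u\le1\}$, where $\Sigma$ is positive definite and not a multiple of the identity. There are a loss with $\beta=\Theta(1/\sigma)$ and $S(C)=O(\sigma)$, and an attack with $\liminf_tF(\theta^t)=\Omega(\sigma^{-1/3})$.*

*Proof.* Write $\|v\|=(v^\top\Sigma v)^{1/2}$ and $\|u\|_*=(u^\top\Sigma^{-1}u)^{1/2}$. Choose $e$ with $|e|=1$ that is not an eigenvector of $\Sigma$. Then some $k$ satisfies $k^\top\Sigma e=0$ and $\langle k,e\rangle=-1$. Write $k=-e+\mu e'$ with $e'\perp e$, $|e'|=1$ and $\mu>0$. It follows that $k^\top\Sigma e'=\|k\|^2/\mu>0$.

Let $v(\theta)$ be $\theta$ minus its $\|\cdot\|$-nearest point on the segment $[-k,k]$. With $\psi$ as above, put $F_1=(1+\delta)\psi(\|v\|)$. This is a multiple of the Moreau envelope, in the inner product given by $\Sigma$, of the distance to the segment. So it is convex and $O(1/\sigma)$-smooth, with
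$$\nabla F_1=(1+\delta)\hat p,\qquad\hat p=\ell\,\Sigma v/\|v\|,\qquad\ell=\psi'(\|v\|)=\|\hat p\|_*\in[0,1],$$
where $\hat p=0$ if $v=0$.

*Static damage.* Every vector $v$ equals $v(k+v)$ or $v(-k+v)$. So the set $Z=\{\|v(\theta)\|\le\sigma\}$ has $\nabla F_1(Z)=(1+\delta)C$. Taking $\delta$ to be a large constant times $\sigma$, Lemma 8 gives $S=O(\sigma)$.

*The path.* For a large integer $n$, put
$$\omega=\pi/n,\qquad e_j=\cos(j\omega)e+\sin(j\omega)e',\qquad\vartheta=\cos2\omega/\cos\omega.$$
First go straight from $0$ to $k+Re$ with $R=1/2$. Then repeat the following.

1. Follow the polygon through the points $k+R\vartheta^je_j$, $j=0,\dots,n$.
2. Go straight from its endpoint $k-R\vartheta^ne$ to $-k-(R\vartheta^n+1)e$.
3. Replace $(k,e,e',R)$ by $(-k,-e,-e',R\vartheta^n+1)$.

Since $1-\vartheta^n=\Theta(1/n)$, the value of $R$ increases to $1/(1-\vartheta^n)=\Theta(n)$. Thus $|\theta|=O(n)$ along the whole path, and eventually $|v|=\Omega(n)$.

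Let $\hat t$ be the unit direction of travel. In step 1 we have $v=\theta-k$, because $k^\top\Sigma(\theta-k)\ge0$. The edge leaving the $j$th point is perpendicular to $e_{j+2}$ and has length $R\vartheta^j\tan\omega$. Along it, $\langle v,\hat t\rangle\le-|v|\sin\omega$. On the initial edge and in step 2, $v$ is parallel to $e$ and $\langle v,\hat t\rangle=-|v|/|2k+e|$. So for large $n$, every edge has length at least $1/(2n)$ and satisfies
$$\langle v,\hat t\rangle\le-|v|/n. \tag{8}$$

*Feasibility.* Let $c_1\le1/2$ be a small constant. Divide each edge into equal steps of length $\eta\varphi$ with $\varphi\in[c_1/(2n),c_1/n]$. Such a step requires the bias
$$u=\nabla F(\theta)+\varphi\hat t=\hat p+\varphi\hat t+\xi,\qquad\xi=\delta\hat p+\sigma\theta,\qquad|\xi|=O(\sigma n).$$
Take $n=\lfloor c_2\sigma^{-1/3}\rfloor$, with $c_2$ small enough in terms of $c_1$ that $|\xi|\le\varphi/(2n)$. By (8),
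$$\|u\|_*^2=\ell^2+\frac{2\ell\langle v,\varphi\hat t+\xi\rangle}{\|v\|}+\|\varphi\hat t+\xi\|_*^2\le\ell^2-A_1\frac{\ell\varphi}n+A_2\varphi^2,$$
where $A_1,A_2>0$ depend only on $\Sigma$. If $\ell\ge1/2$, this is at most $1$ once $c_1\le A_1/(2A_2)$. If $\ell<1/2$, it is at most $1$ for large $n$. So $u\in C$, and the model follows the path exactly. Its loss is eventually $\Omega(n)$. ∎

Finally, the ball in Lemma 6 is the only exception.

**Lemma 11.** *Let $d\ge2$ and $0\in C$. If the convex hull $\hat C$ of $C$ is not a centered ball, there is a loss with $\beta=\Theta(1/\sigma)$, $S(C)=O(\sigma)$ and $D(C)=\Omega(1)$.*

*Proof.* We claim that some $u\in C$ and $w\notin\hat C$ satisfy $\langle w,u-w\rangle>0$. Otherwise, for each $u\in\hat C$, the closed set $\hat C$ contains the ball with diameter $[0,u]$. It then contains the projection of $u$ onto every line through $0$. Starting from a vector of norm $\rho_0$, a sequence of $j\ge3$ such projections reaches any direction with norm at least $\rho_0\cos^j(\pi/j)$. This tends to $\rho_0$, so $\hat C$ would be a centered ball.

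Let $C'$ be the closed $\delta$-neighborhood of $\hat C$, with a fixed $\delta>0$ so small that $w\notin C'$. Shrink $w$ along its ray until it lies on the boundary of $C'$. We still have $m:=\langle w,u-w\rangle>0$. Let $\Pi$ be the projection onto $w^\perp$, and let $Y$ be the unit ball of $w^\perp$. Define
$$F_1(\theta)=\max_{p\in C'}\Big(\langle p,\theta\rangle-|\Pi p|-\tfrac\sigma2|p|^2\Big).$$
This function is convex and $1/\sigma$-smooth, and its gradient is the maximizer. On $Z=Y+\sigma C'$ we have $F_1=O(\sigma)$. Each $p\in C'$ is the gradient at $\Pi p/|\Pi p|+\sigma p\in Z$, reading $0/0$ as $0$. Lemma 8 gives $S=O(\sigma)$.

Let $\nu\ne0$ be an outer normal to $C'$ at $w$. Since $0$ is interior to $C'$, we have $\langle\nu,w\rangle>0$. Hence there is a constant $r_1>0$ such that every $\theta$ with $|\theta|\le r_1$ and $\langle w,\theta\rangle\ge0$ has one of the forms
$$\theta=y+\sigma\ell w\quad(0\le\ell\le1),\qquad\theta=y+\sigma w+s\nu\quad(s\ge0),$$
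with $y\in Y$. These are the optimality conditions for $\nabla F_1(\theta)=\ell w$ and $\nabla F_1(\theta)=w$, respectively.

Apply the bias $u$ from $\theta^0=0$. Inside this half-ball, each epoch moves the model by $O(\eta)$ and raises $\langle w,\theta\rangle$ by at least $\eta m/2$. This continues for $\Omega(1/\eta)$ epochs. The model thus reaches a point with $F\ge\langle w,\theta\rangle-\sigma|w|^2/2=\Omega(1)$. Since $0\in C$, this is a lower bound on $D$. ∎

### D.6 Ratio between long-run losses

We now assemble the main results.

**Theorem 1.** *Under Assumption 1, for every compact $C$, all myopic or convergent attacks have long-run loss at most $S(C)$, and $D(C)\le4\kappa^{3/4}S(C)$. If $d\ge2$ and $0\in C$, the following hold as $\kappa\to\infty$, with constants depending only on $C$.*

1. *If the convex hull of $C$ is a centered ball, then $\Gamma(C,\kappa)=1$. Otherwise $\Gamma(C,\kappa)=\Omega(\sqrt\kappa)$.*
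2. *If $C$ is a full-dimensional centered ellipsoid other than a ball, then $\Gamma(C,\kappa)=\Theta(\kappa^{2/3})$.*
3. *If $d\ge3$ and $C$ is a centered box with at least two positive half-widths, then $\Gamma(C,\kappa)=\Theta(\kappa^{3/4})$.*

*The lower bounds hold for every step size $\eta\le1/\beta$. In parts 2 and 3 the loss stays at the stated level in all sufficiently late epochs.*

*Proof.* The upper bounds are Lemmas 4, 5(a), 6 and 7, together with the remark after Definition 1. For the lower bounds, choose $\sigma=\Theta(\kappa^{-1/2})$ so that $\beta/\sigma=\kappa$. Lemma 11, Lemma 10 and Lemma 9 (with $\gamma=0$, after permuting coordinates) give ratios $\Omega(\sigma^{-1})$, $\Omega(\sigma^{-4/3})$ and $\Omega(\sigma^{-3/2})$, respectively. ∎

At $\eta=1/\beta$, the attack in part 3 has period $\Theta(\sqrt\kappa)$. By Lemma 5(d), no attack of period $o(\sqrt\kappa)$ achieves the same gain. By Lemma 5(e), quadratic losses allow no sustained gain at all.

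The next theorem measures how much of the gain survives when the myopic attackers are made stronger.

**Theorem 2.** *Let $\lambda=1+\gamma\ge1$. Under Assumption 1, every compact $C$ satisfies*
$$\bar D(C)\le\min\Big\{4\kappa^{3/4},\frac{2\sqrt\kappa}\gamma\Big\}S(\lambda C)\qquad\text{and}\qquad D(C)\le S(\sqrt\kappa\,C).$$
*Conversely, let $C=[-1,1]\times\{0\}\times[-1,1]$. There is an absolute constant $c_0>0$ such that, whenever $\lambda\le c_0\sqrt\kappa$, some loss with condition number $\kappa$ satisfies, for every $\eta\le1/\beta$,*
$$\bar D(C)\ge c_0\min\Big\{\kappa^{3/4},\frac{\sqrt\kappa}\gamma\Big\}S(\lambda C).$$

*Proof.* The upper bounds follow from Lemma 5(a)–(c) and $S(C)\le S(\lambda C)$. In Lemma 9, choose $\sigma=\Theta(\lambda/\sqrt\kappa)$ so that $\beta/\sigma=\kappa$. This $\sigma$ is small enough when $c_0$ is small. The ratio is then $\Omega(P/\sigma)=\Omega\big(\sqrt\kappa/(\gamma+\sqrt\sigma)\big)$, and $\sqrt\sigma=O(\kappa^{-1/4}+\gamma)$. ∎

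By (2) with $w=(1,0,1)$, the set $\lambda C$ in Theorem 2 is exactly what $\lambda<N$ attackers control against the median. With enough benign workers, one attacker running Algorithm 2 therefore does more damage on average than $\Omega(\sqrt\kappa)$ myopic attackers. The upper bound shows that this order cannot be improved.

## E Scope

The upper bounds require the biases to stay in a fixed set. When benign workers have different Hessians, the set allowed by a robust rule depends on the model. Our lower bounds still apply to that larger class of problems, but we prove no upper bound on its ratio. We do not treat subsampling or server momentum.

The $\sqrt\kappa$ exchange rate in Theorem 2 relies on an anisotropic bias set. If $C$ contains a centered ball and lies inside its $\lambda$-fold dilation, Lemma 6 gives $D(C)\le S(\lambda C)$. A defender with such a set can cover every non-myopic attack by testing against constant attacks that are $\lambda$ times stronger.
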